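# Optimal Discovery with Arbitrary Expert Advice: Time-Uniform Analysis and Minimax Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the search for interesting items guided by $K$ experts, when testing an item is costly and obtaining a suggestion is not. The experts are arbitrary, possibly overlapping sequences. We give a polynomial-time algorithm, built on defensive forecasting, which finds $F^*(t)-\tilde O(\sqrt{KF^*(t)})$ interesting items in its first $t$ tests, for all $t$ simultaneously. Here $F^*(t)$ is the yield of the best split of $t$ requests among the experts, chosen in hindsight for each $t$. For a known budget $t\ge K$, we prove that the minimax regret has exact order $\min(t,\sqrt{Kt\log K})$. We also obtain macroscopic optimality for arbitrary experts, including some for which no strategy that tests every suggestion can have this property.

## 1 Introduction

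A set $\mathcal X$ contains an unknown subset $A$ of interesting items. Each of $K$ experts suggests a sequence of items, and a test reveals whether an item lies in $A$. We ask how many elements of $A$ can be found with a limited number of tests, compared with the best way of sharing this budget among the experts.

### 1.1 Motivation

Bubeck, Ernst and Garivier (2013) introduced this problem for the security analysis of power systems. There the items are contingencies and a test is a simulation of the network. Their algorithm, Good-UCB, has regret $O(\sqrt{Kt\log t})$ and follows an omniscient oracle uniformly in time. Their analysis needs each expert to draw i.i.d. items, and it needs the experts to share no interesting item. The second hypothesis is a serious restriction, since good experts tend to agree. They show that without it even their greedy oracle is suboptimal.

In their protocol every suggestion is tested. In the application, however, the bottleneck is the simulation. The same holds when one judges documents returned by several search engines, or verifies candidates produced by several generative models. We therefore let the strategy read suggestions for free and charge only for tests. We show that both hypotheses can then be dropped, while both the square-root regret and the uniformity in time are kept.

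Some change of protocol is necessary for such a result. Suppose that two experts begin with $t/2$ uninteresting items, and that one of them, chosen at random, continues with interesting ones. A strategy that must test every suggestion finds at most $t/4$ items on average, against $t/2$ for the oracle. Section 4 shows that uniformity in time fails in the original protocol even for two overlapping i.i.d. experts.

### 1.2 Setting and Notation

Write $\theta_x=\mathbf 1\{x\in A\}$. Expert $i\in\{1,\dots,K\}$, with $K\ge2$, is a sequence $X_{i,1},\dots,X_{i,N}$, where $N$ is any upper bound on the budget. Its *prefixes* are the sets $E_{i,n}=\{X_{i,1},\dots,X_{i,n}\}$. The sequences and the set $A$ are fixed in advance and are otherwise arbitrary. Random experts, independent or not, are covered by conditioning on their draws.

A strategy reads the sequences and tests distinct items one at a time, adaptively and possibly at random. Let $F(t)$ be the number of interesting items among its first $t$ tests, or among all its tests if it stops earlier. The benchmark is the *omniscient oracle*
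$$F^*(t)=\max\Big\{\big|A\cap\textstyle\bigcup_iE_{i,n_i}\big|\;:\;n_1+\dots+n_K\le t\Big\}.$$
It dominates every strategy of the original protocol, on every realization. The waiting times $T(m)$ and $T^*(m)$ are the first $t\le N$ at which $F$ and $F^*$ reach $m$, with value $+\infty$ if there is none.

We write $a\lesssim b$ for $a\le Cb$. Throughout, $C$ denotes an absolute constant that may change from line to line.

### 1.3 Contribution and Content of the Paper

Section 2 presents the algorithm Defensive-Scan and our main result, Theorem 1. With probability $1-\delta$,
$$F^*(t)-F(t)\lesssim\sqrt{K\,F^*(t)\,\log^3(KN/\delta)}\qquad\text{for all }t\le N.$$
The bound scales with $F^*(t)$, so it remains informative when interesting items are rare. It holds although the oracle's allocations for different budgets need not be nested. The algorithm runs in polynomial time, although finding one such allocation includes maximum coverage, which is hard to approximate (Feige, 1998). Both facts are possible because the tested set need not be a union of prefixes.

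Section 3 determines the minimax regret for a known budget, up to constants. It exceeds the multi-armed bandit rate $\sqrt{Kt}$ by a factor $\sqrt{\log K}$. In particular, the worst-case rate of Theorem 1 is optimal up to logarithms. Section 4 treats the macroscopic limit. The appendix contains technical proofs and a fixed-budget bound of order $\sqrt{Kt}$, up to a logarithm, against a stronger oracle that does not pay for repetitions. Against that oracle we obtain neither uniformity in time nor an efficient algorithm.

The extension of Good-UCB by Lagrée et al. (2019) keeps the disjointness hypothesis in its analysis. Raghunathan et al. (2017) predict discoveries from overlapping i.i.d. populations, but do not study regret. Our protocol is known as pooling in information retrieval, where Hedge and bandit algorithms have been applied to it (Aslam et al., 2003; Losada et al., 2017). We know of no earlier guarantee against $F^*$ for arbitrary experts. Gaucher (2020) studies budgeted testing without replacement when rewards depend smoothly on covariates.

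Our feedback is that of apple tasting (Helmbold et al., 2000). Inserting $Kt$ items and $(t+1)^K$ allocations into the usual regret bound for that problem gives $K\sqrt{t\log t}$, for a single budget and in exponential time. The idea that one calibrated forecast can serve many decision problems comes from omniprediction (Gopalan et al., 2022), where square-root regret is known when every label is observed (Okoroafor et al., 2025). In our problem each label consumes budget, at every horizon at once. The other tools we borrow are credited where they are used.

## 2 The Defensive-Scan Algorithm

The algorithm maintains a level $\mu$, which plays the role of the largest missing mass in Good-UCB. It lowers this level by scanning the experts repeatedly. An item is tested if its forecast probability of being interesting is near or above the level, and is tested only occasionally otherwise. We describe the forecasts in Section 2.1 and the algorithm in Section 2.2. Sections 2.3 and 2.4 contain the analysis.

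### 2.1 Forecasting the Outcome of a Test

We use defensive forecasting (Vovk et al., 2005). There are $G$ gamblers, each with initial wealth 1. When an item $x$ is considered, each gambler announces a continuous function $\lambda:[0,1]\to[-\frac12,\frac12]$, called its bet. A forecast $p\in[0,1]$ is then issued. If $x$ is tested, the gambler's wealth is divided by $1-u$, where
$$u=\lambda(p)(\theta_x-p)-2\lambda(p)^2p\le\tfrac12 .$$
If $x$ is not tested, the wealth is unchanged.

**Proposition 1.** *There is always a forecast for which the total wealth does not increase, whatever the value of $\theta_x$. With such forecasts, every gambler satisfies at all times*
$$\sum_{\rm tests}u\;\le\;-\sum_{\rm tests}\log(1-u)\;\le\;\log G.$$

**Proof.** Fix $p$ and a gambler, and put $\lambda=\lambda(p)$ and $a=1+\lambda p+2\lambda^2p$. Then $1-u=a-\lambda\theta_x$. Since $a-1$ is zero or has the sign of $\lambda$, we have $\frac{\lambda}{a-\lambda}\le\frac{\lambda}{1-\lambda}\le\lambda+2\lambda^2$. Hence
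$$\frac{1-p}{a}+\frac{p}{a-\lambda}=\frac1a\Big(1+\frac{p\lambda}{a-\lambda}\Big)\le1 .$$
Let $W$ be the total wealth and $W_\theta(p)$ its value after outcome $\theta$. We have shown that $(1-p)W_0(p)+pW_1(p)\le W$. The closed sets $\{W_0\le W\}$ and $\{W_1\le W\}$ therefore cover $[0,1]$, and contain $0$ and $1$ respectively. So they intersect, and any common point is a suitable forecast. No gambler's wealth then exceeds $G$. ∎

### 2.2 The Algorithm

Let $\delta\in(0,1)$, $L=\log(60KN^4/\delta)$ and $H=KL^3$.

**Algorithm 1 (Defensive-Scan).** Start with level $\mu=1$ and accuracy $\varepsilon=1/4$. Stop as soon as $\mu\le1/N$ or $N$ tests have been made. Until then, repeat the following *sweep*.

1. Set $\nu=\mu e^{-\varepsilon}$.
2. For $i=1,\dots,K$, *scan* expert $i$. To do so, open a *block* with $\gamma=\varepsilon/2$ and $V=0$. Then visit once each untested item $x$ of expert $i$, in order of first appearance:
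   - Compute the forecast $p$. Set $d=(1-p/\nu)_+$ and $\lambda=(d-\gamma)_+/4$.
   - With probability $q=\min(1,\gamma/d)$, test $x$ and add $\nu\lambda^2$ to $V$. Otherwise *skip* $x$.
   - If the total number of interesting items found has reached $H/\varepsilon^2$, halve $\varepsilon$, abandon the sweep and return to step 1.
   - If $V\ge14L$, the block is *complete*. Open a new block with $\gamma$ halved and $V=0$.
3. The sweep is *complete*. Set $\mu=\nu$.

All accuracies lie in $\mathcal E=\{2^{-k}:4\le2^k\le4N\}$. All levels lie in $\mathcal M=\{e^{-j\min\mathcal E}:j\ge0\}\cap[\frac1{2N},1]$. The forecasts are those of Proposition 1 for two kinds of gamblers.

- *Calibration gamblers.* There is one for each sign, each $(\mu,\varepsilon)\in\mathcal M\times\mathcal E$, and each set $E$ that is a prefix or is $\mathcal X$. It always bets $\pm\varepsilon\mathbf 1\{x\in E\}\min(1,\mu/p)$.
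- *Block gamblers.* The $b$-th one bets the quantity $\lambda$ of step 2, viewed as a function of $p$, during the $b$-th block of the run. It bets zero at other times.

We have $|\mathcal E|\le N$ and $|\mathcal M|\le5N^2$, so there are at most $20KN^4$ calibration gamblers. There are at most $6N^2$ sweeps and every complete block contains a test, so there are at most $7KN^2$ blocks. Thus $\log(2G)\le L$.

The spare factor 2 allows the total wealth to grow by a factor $2^{1/N}$ per test. Since the bets are $O(N)$-Lipschitz, a forecast of this quality is found by $O(\log N)$ bisection steps between the two sets in the proof of Proposition 1. The algorithm therefore runs in time polynomial in $K$ and $N$.

### 2.3 The Omniscient Oracle and the Skipped Items

We bound the oracle by weak duality for the linear relaxation of maximum coverage. This reduces unions of prefixes to single prefixes.

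**Lemma 1.** *Let $c:\mathcal X\to[0,1]$ and $\beta,r\ge0$ satisfy $\sum_{x\in E_{i,n}}c_x\theta_x\le\beta n+r$ for all $i,n$. Then for all $s$,*
$$F^*(s)\le\sum_x(1-c_x)\theta_x+\beta s+Kr.$$

**Proof.** For every allocation,
$$\Big|A\cap\bigcup_iE_{i,n_i}\Big|\le\sum_x(1-c_x)\theta_x+\sum_i\sum_{x\in E_{i,n_i}}c_x\theta_x.\qquad∎$$

The next lemma says that a scan skips few interesting items and explores little. It is the only probabilistic step in the proof of Theorem 1.

**Lemma 2.** *With probability at least $1-\delta$, every scan, with its own parameters $\nu$ and $\varepsilon$, satisfies at every moment*
$$\text{(a)}\quad\sum_{x\text{ skipped}}(\theta_x-\nu)\le\frac{20L}{\varepsilon},\qquad\qquad\text{(b)}\quad\sum_{x\text{ tested},\ d\ge\varepsilon}\nu d^2\lesssim L^2 .$$
*The sums run over the items visited so far in that scan.*

**Proof.** Fix a block. For each item visited in it, put
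$$w=\lambda(\theta_x-p-3\lambda\nu),\qquad v=\tfrac\gamma4(\theta_x-p-3\lambda\nu).$$
Then $qw=(1-q)v$. Hence $\prod_{\rm tested}(1-w)\prod_{\rm skipped}(1+v)$ is a positive martingale started at 1. By Ville's inequality and a union bound, with probability at least $1-\delta$ it stays below $e^L$ in every block. We work on this event.

Let $u$ refer to the gambler of the block. If $\lambda>0$ then $p<\nu$, so in all cases $u-w\ge\nu\lambda^2$. Since $1-w\le2$,
$$\log(1-w)-\log(1-u)\ge\frac{u-w}{1-w}\ge\frac{\nu\lambda^2}2 .$$
Proposition 1 now gives $\sum_{\rm tested}\log(1-w)\ge V/2-L$. Therefore
$$\sum_{\rm skipped}\log(1+v)\le2L-V/2. \tag{1}$$

A skipped item has $d>\gamma$, so that
$$p+3\lambda\nu=\nu\big(1-\tfrac d4-\tfrac{3\gamma}4\big)\le b:=\nu(1-\gamma).$$
Put $a=\gamma/4$. We use $\log(1+z)\ge z-z^2$ for $z\ge-\frac12$, then $(\theta_x-b)^2\le\theta_x+b$, and finally $(1+a)(1-\gamma)\le1-a$. This gives
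$$\log(1+v)\ge\log\big(1+a(\theta_x-b)\big)\ge a\big[(1-a)\theta_x-(1+a)b\big]\ge a(1-a)(\theta_x-\nu).$$

Since $\gamma/5\le a(1-a)\le\gamma/4$, inequality (1) has two consequences for the sum of $\theta_x-\nu$ over the skipped items of the block. This sum is at most $10L/\gamma$ at all times, and it is at most $-20L/\gamma$ once the block is complete. The running sum over the scan is thus at most $20L/\varepsilon$ during the first block. Afterwards it is at most 0, because the previous block cancels the largest possible contribution of the current one. This proves (a).

The sum over a block is at least $-N$, so a complete block has $\gamma\ge20L/N$. A scan therefore has $O(L)$ blocks, each with $V\le14L+1$. Finally, $d\ge\varepsilon\ge2\gamma$ implies $\lambda\ge d/8$. This proves (b). ∎

### 2.4 Time-uniform Analysis of the Algorithm

**Theorem 1.** *For any experts and any set $A$, with probability at least $1-\delta$, Defensive-Scan satisfies for all $t\le N$ and all $m\ge1$*
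$$F(t)\ge F^*(t)-C\sqrt{HF^*(t)},\qquad T(m)\le T^*\big(m+C\sqrt{Hm}+CH\big),$$
*where $H=K\log^3(60KN^4/\delta)$.*

**Proof.** We work on the event of Lemma 2. Fix any moment of the run. Let $\mu$ and $\varepsilon$ be the current level and accuracy, $Q$ the set of tested items, and $t=|Q|$. The rule for halving $\varepsilon$ gives
$$F(t)\le H/\varepsilon^2+1,\qquad H/\varepsilon\le4H+2\sqrt{HF(t)}. \tag{2}$$

For $x\in Q$, let $p_x$ be the forecast with which $x$ was tested, and put $c_x=\min(1,\mu/p_x)$. For $x\notin Q$, put $c_x=1$. Let $E$ be a prefix or $\mathcal X$, and let $Q'$ be the tested set at the present or any earlier moment. Proposition 1, applied to the calibration gamblers, gives
$$\Big|\sum_{x\in E\cap Q'}c_x(\theta_x-p_x)\Big|\le2\varepsilon\sum_{x\in E\cap Q'}\min(p_x,\mu)+\frac L\varepsilon. \tag{3}$$
The same inequality for the parameters $(1,\frac14)$ and $E=\mathcal X$ gives
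$$\sum_{x\in Q}p_x\le2F(t)+8L\lesssim H/\varepsilon^2. \tag{4}$$

*Step 1: the prefixes.* We claim that every $E=E_{i,n}$ satisfies
$$\sum_{x\in E}c_x\theta_x\le(1+2\varepsilon)\mu n+21L/\varepsilon. \tag{5}$$
This is clear if no sweep has been completed, since then $\mu=1$. Otherwise, the last complete sweep had $\nu=\mu$ and an accuracy at least $\varepsilon$. Let $Q'$ be the tested set at the end of its scan of expert $i$.

The set $E\setminus Q'$ consists exactly of the items skipped in an initial part of that scan. By Lemma 2(a),
$$\sum_{x\in E\setminus Q'}(c_x\theta_x-\mu)\le20L/\varepsilon.$$
On $E\cap Q'$ we have $c_x\theta_x-\mu\le c_x(\theta_x-p_x)$. By (3), these terms sum to at most $2\varepsilon\mu n+L/\varepsilon$. This proves (5).

*Step 2: duality.* Put
$$P=\sum_{x\in Q}\min(p_x,\mu),\qquad D=\sum_{x\in Q}(\mu-p_x)_+,$$
so that $\mu t=P+D$. By (3) with $E=\mathcal X$,
$$\sum_x(1-c_x)\theta_x\le F(t)-(1-2\varepsilon)P+L/\varepsilon .$$
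Lemma 1 and (5) then give, for $t\le s\le N$,
$$F^*(s)-F(t)\le4\varepsilon P+2D+22KL/\varepsilon+2\mu(s-t). \tag{6}$$
By (4), $\varepsilon P\lesssim H/\varepsilon$.

*Step 3: the cost of exploration.* We show that $D\lesssim H/\varepsilon$. Consider a test with $p_x<\mu$, made in a sweep with parameters $(\nu',\varepsilon')$. Then $\varepsilon'\ge\varepsilon$ and $\mu\le\nu'e^{\varepsilon'}$.

Suppose first that $d<\varepsilon'$. Then $p_x\ge\nu'(1-\varepsilon')\ge\mu(1-2\varepsilon')\ge\mu/2$, so $\mu-p_x\le4\varepsilon'p_x$. Apply (4) at the last moment when the accuracy was $\varepsilon'$. It shows that such tests contribute $O(H/\varepsilon')$ for each value of $\varepsilon'$, hence $O(H/\varepsilon)$ in total.

Suppose now that $d\ge\varepsilon'$. Then
$$\mu-p_x\le\nu'(e^{\varepsilon'}-1+d)\le3\nu'd,\qquad d\ge g:=\max(\varepsilon',1-\mu/\nu').$$
By Lemma 2(b), the tests of this kind in one sweep contribute $O(KL^2/g)$. It remains to sum $1/g$ over the sweeps.

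- At most one sweep per value of $\varepsilon'$ is abandoned or in progress. These sweeps contribute at most $2/\varepsilon$.
- Number the complete sweeps backwards by $j=0,1,\dots$. There are at most $\log(2N)/\varepsilon$ of them, and sweep $j$ has $\nu'\ge\mu e^{j\varepsilon}$. So $1/g\le1/\varepsilon$ for $j=0$, and $1/g\le1+1/(j\varepsilon)$ for $j\ge1$.

Hence $\sum1/g\lesssim L/\varepsilon$, and $D\lesssim KL^3/\varepsilon=H/\varepsilon$.

*Step 4: conclusion.* Fix $s\le N$. If the algorithm makes at least $s$ tests, apply (6) just after test $s$. Otherwise apply it when the algorithm stops, where $\mu\le1/N$. In both cases (2) gives
$$F^*(s)-F(s)\lesssim H+\sqrt{HF(s)}. \tag{7}$$
The first claim is trivial if $F(s)\ge F^*(s)$ or $F^*(s)\le H$, and follows from (7) otherwise. For the second claim, (7) shows that $F(s)<m$ implies $F^*(s)<m+C\sqrt{Hm}+CH$. ∎

Step 3 is a form of the restoring property noted by Bubeck et al. (2013). An exploratory test adds nothing to $D$ once the level has fallen below its forecast. This is why the algorithm can afford to explore every expert again in each sweep.

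## 3 Minimax Regret for a Known Budget

Let $R(K,t)$ be the infimum, over strategies that know $t$, of the supremum of $F^*(t)-\mathbb EF(t)$ over all experts and all sets $A$.

**Theorem 2.** *For $2\le K\le t$,*
$$\min\big(t,\sqrt{Kt\log K}\big)\lesssim R(K,t)\lesssim\min\big(t,\sqrt{Kt\log K}\big).$$
*The lower bound holds even when no item is suggested twice.*

Throughout this section, $\Lambda=\sqrt{Kt\log K}$.

### 3.1 Upper Bound

We optimize a concave relaxation of $F^*$ online while the items arrive in random order. The regularizer combines the square-root potential of Audibert and Bubeck (2009) with dyadic chaining. For earlier chaining under one-sided feedback, see Cesa-Bianchi et al. (2017).

Let $J$ be the least integer with $(2^J-1)^2\ge t$. Keep the first $t$ entries of each expert and delete repetitions within each expert. Then pad each expert to length $(2^J-1)^2$ with distinct fictitious uninteresting items. This does not decrease $F^*(t)$.

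Let $\Pi$ be the convex set of $K$-tuples $\pi=(\pi_i)$ of distributions on $\{0,\dots,2^J-1\}$ such that $\sum_{i,m}m^2\pi_i(m)=t$. Define
$$Y_\pi(x)=\sum_i\pi_i\{m:x\in E_{i,m^2}\},\qquad\text{so that}\quad\sum_xY_\pi(x)=t .$$
Take an optimal allocation with $\sum n_i=t$. Let $\pi^*_i$ be the distribution on $\{\lfloor\sqrt{n_i}\rfloor,\lceil\sqrt{n_i}\rceil\}$ with second moment $n_i$. Since $n-\lfloor\sqrt n\rfloor^2\le2\sqrt n$,
$$\sum_x\theta_x\min(1,Y_{\pi^*}(x))\ge F^*(t)-2\sqrt{Kt}. \tag{8}$$

For $0\le s\le j<J$, let $\mathcal I_{j,s}$ be the partition of the integer interval $B_j=[2^j,2^{j+1})$ into intervals of length $2^s$. Put
$$\Psi(\pi)=-\sum_{i,j,s}\kappa_{j,s}\sum_{I\in\mathcal I_{j,s}}\sqrt{\pi_i(I)},\qquad\kappa_{j,s}=2^{(j+3s)/4}.$$

**Algorithm 2.** Give each suggested item an independent uniform arrival time $U_x\in[0,1]$. At time $u$, let $\pi^u$ minimize
$$\Psi(\pi)+\sum_{x:\,U_x<u}\hat\ell_xY_\pi(x)$$
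over $\Pi$. When $x$ arrives, put $Y_x=Y_{\pi^{U_x}}(x)$ and test $x$ with probability $q_x=\min(1,Y_x)$. Set $\hat\ell_x=\ell_x/q_x$ if $x$ is tested and $\hat\ell_x=0$ otherwise, where $\ell_x=1-\theta_x\mathbf 1\{Y_x\le1\}$. Stop after $t$ tests.

The algorithm solves at most $t+1$ convex programs in $O(K\sqrt t)$ variables. The square root has infinite slope at 0, so $\pi^u_i(m)>0$ for all $m\ge1$, and hence $q_x>0$.

We analyze the version that does not stop, and account for the budget at the end. Let $R_u=\{x:U_x>u\}$. The law of $\pi^u$ is the same given $U_x=u$ as given $U_x>u$. Therefore, for any $\varphi\ge0$,
$$\mathbb E\sum_x\varphi(x,\pi^{U_x})=\int_0^1\mathbb E\sum_{x\in R_u}\varphi(x,\pi^u)\,\frac{du}{1-u}. \tag{9}$$
The next two lemmas are proved in Appendix A.

**Lemma 3.** *The variable $\Delta_u=\sup_{\pi\in\Pi}\big|\sum_{x\in R_u}Y_\pi(x)-(1-u)t\big|$ satisfies $\mathbb E\Delta_u\lesssim\Lambda\sqrt{1-u}$.*

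**Lemma 4.** *We have $\mathbb E\sum_x\ell_x\big(Y_x-Y_{\pi^*}(x)\big)\lesssim\Lambda$.*

The convex function $y\mapsto y-\theta_x\min(1,y)$ has subgradient $\ell_x$ at $Y_x$. Lemma 4 and (8) thus give
$$\mathbb E\sum_x\theta_xq_x\ge F^*(t)+\mathbb E\sum_xY_x-t-C\Lambda .$$
By (9) and Lemma 3, $\mathbb E\sum_xY_x\ge t-C\Lambda$. So the unstopped algorithm finds at least $F^*(t)-C\Lambda$ interesting items on average.

Its number of tests $M$ is the final value of a counting process with compensator
$$\tilde M=\int_0^1\sum_{x\in R_u}\min(1,Y_{\pi^u}(x))\frac{du}{1-u}\le t+\int_0^1\frac{\Delta_u\,du}{1-u}.$$
By Lemma 3, $\mathbb E(\tilde M-t)_+\lesssim\Lambda$. Also $\mathbb E(M-\tilde M)^2=\mathbb E\tilde M\lesssim t+\Lambda$. Stopping after $t$ tests therefore loses at most $\mathbb E(M-t)_+\lesssim\Lambda$ items. Since the regret never exceeds $t$, the upper bound follows. ∎

### 3.2 Lower Bound

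Take disjoint experts with $t$ distinct items each. Some segments of the experts will be declared *rich* at random. Given this choice, the items are independently interesting, with probability $\frac12+\eta$ in rich segments and $\frac12$ elsewhere, where $\eta\le\frac14$. We may assume that the strategy tests exactly $t$ suggested items. Then $\mathbb EF(t)$ equals $t/2$ plus $\eta$ times the expected number of tests in rich segments.

Let $n$ be the number of tests in a given segment of length $\ell$. Let $\mathbb E_1$ and $\mathbb E_0$ refer to this segment being rich or not, the law of the other segments being the same. We have $\mathrm{kl}(\frac12,\frac12+\eta)\le4\eta^2$, so the chain rule and Pinsker's inequality give
$$\mathbb E_1n\le\mathbb E_0n+\ell\eta\sqrt{2\,\mathbb E_0n}. \tag{10}$$

*Case $K<2^{12}$.* Make one of the first two experts, chosen uniformly, entirely rich, and take $\eta=1/(4\sqrt t)$. Compare with the instance that has no rich segment. By (10), the rich expert receives on average at most $t/2+t\eta\sqrt t=3t/4$ tests. The regret is thus at least $\eta t/4=\sqrt t/16$.

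*Case $K\ge2^{12}$.* Let $\ell$ range over the powers of two in $[t/(4\sqrt K),\,t/4]$. These are integers, and their number $k$ is at least $\lfloor\frac12\log_2K\rfloor$. For each expert and each such $\ell$, the positions $\ell+1,\dots,2\ell$ form a segment. Declare it rich, independently of the others, with probability
$$\rho_\ell=\frac t{4Kk\ell}\le\frac1{64}.$$

The total length $Z$ of the rich segments has mean $t/4$ and variance at most $(t/4)^2$. Since $\min(z,1)\ge z-z^2/4$, we get $\mathbb E\min(Z,t/4)\ge t/8$. Select rich segments until their total length reaches $t/4$ or none is left. Their total length is at most $t/2$, so an allocation of exactly $t$ requests covers them all. Hence
$$\mathbb EF^*(t)\ge t/2+\eta t/8.$$

For each segment $\mathbb E_0n\le2\mathbb En$, so the quantities $\mathbb E_0n$ sum to at most $2t$ over the $Kk$ segments. By (10) and the Cauchy–Schwarz inequality, the expected number of tests in rich segments is
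$$\sum_{\rm segments}\rho_\ell\,\mathbb E_1n\le\frac t{32}+\frac{\eta t}2\sqrt{\frac t{Kk}} .$$
For $\eta=\frac1{16}\min(1,\sqrt{Kk/t})$ this is at most $t/16$. The average regret is then at least $\eta t/16$, which completes the proof of Theorem 2. ∎

## 4 Macroscopic Limit

Bubeck et al. (2013) call a strategy macroscopically optimal when it matches the oracle after the number of items and the time are both divided by a growing size parameter. They prove this for Good-UCB with a fixed number of uniform experts that share no interesting item. Theorem 1 gives the corresponding statement on the number of items found, for arbitrary experts whose number may grow almost linearly.

**Corollary 1.** *Consider any sequence of problems indexed by $n$, with $K_n=o(n/\log^3n)$ experts. Run Defensive-Scan with $N=n^2$ and $\delta=n^{-2}$. Then almost surely, for every $b>0$,*
$$\lim_{n\to\infty}\ \max_{t\le bn}\frac{(F^*(t)-F(t))_+}{n}=0.$$

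**Proof.** We have $H=o(n)$ and $F^*(t)\le bn$. Apply Theorem 1 and the Borel–Cantelli lemma. ∎

This conclusion is out of reach when every suggestion must be tested.

**Proposition 2.** *There are $c>0$ and, for each $n$, two i.i.d. experts with the following property. With probability tending to one, every strategy that tests all the suggestions it requests has regret at least $cn$ at time $\lfloor n\log2\rfloor$ or at time $\lfloor2n\log2\rfloor$. This holds even if the strategy knows $A$ and all the draws.*

**Proof.** Let $A$ be the disjoint union of two sets $B$ and $B'$, of sizes $n$ and $n^3$. Expert 1 is uniform on $B$. Expert 2 draws uniformly from $B$ with probability $\frac12$, uniformly from $B'$ with probability $\frac14$, and an uninteresting item otherwise.

After $an$ and $bn$ requests to the two experts, the number of items found, divided by $n$, converges in probability to
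$$f(a,b)=1-e^{-a-b/2}+b/4.$$
This follows from the bounded differences inequality, and by monotonicity the convergence is uniform on bounded sets.

The quantity $\partial_af-\partial_bf$ has the sign of $\log2-a-b/2$. So the unique maximizer of $f$ on $\{a+b=\log2\}$ is $(\log2,0)$, while on $\{a+b=2\log2\}$ it is $(0,2\log2)$. Along a run $a$ cannot decrease. At one of the two times it is therefore at distance at least $\frac12\log2$ from its optimal value, which costs a fixed positive amount in $f$. ∎

## Appendix A. Proofs of Technical Lemmas

We use the following bound. If $Z_{ij}\ge0$ are random variables with $\mathbb EZ_{ij}^2\le\sigma^2$, then
$$\mathbb E\sup_{\pi\in\Pi}\sum_{i,j}Z_{ij}\,2^j\sqrt{\pi_i(B_j)}\lesssim\sigma\Lambda. \tag{11}$$
Indeed, the indices with $4^j\le t/K$ contribute at most $2\sigma\sqrt{Kt}$. Since $4^{J-1}\le4t$, only $O(\log K)$ values of $j$ remain. For these, apply the Cauchy–Schwarz inequality with $\sum_{i,j}4^j\pi_i(B_j)\le t$.

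Write $w=1-u$. The set $R_u$ contains each item independently with probability $w$.

**Proof of Lemma 3.** Put $Z_{ij}=2^{-j}\max_{m\in B_j}\big||E_{i,m^2}\cap R_u|-wm^2\big|$. Doob's inequality gives $\mathbb EZ_{ij}^2\le16w$. Moreover $\Delta_u\le\sup_\pi\sum_{i,j}Z_{ij}2^j\pi_i(B_j)$. Since $\pi_i(B_j)\le\sqrt{\pi_i(B_j)}$, the claim follows from (11). ∎

**Proof of Lemma 4.** Let $D_\Psi$ be the Bregman divergence of $\Psi$. By first-order optimality, the arrival of $x$ raises the minimum of the objective by at least $\min_\pi\{\hat\ell_xY_\pi(x)+D_\Psi(\pi,\pi^{U_x})\}$. Summing over $x$ and using $\Psi\le0$ gives the usual bound
$$\sum_x\hat\ell_x(Y_x-Y_{\pi^*}(x))\le-\min_\Pi\Psi+\sum_xS_x,$$
where
$$S_x=\max_\pi\big\{\hat\ell_x(Y_x-Y_\pi(x))-D_\Psi(\pi,\pi^{U_x})\big\}.$$
The estimate $\hat\ell_x$ is conditionally unbiased, so it suffices to bound the two terms on the right in expectation.

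For the first term, the Cauchy–Schwarz inequality gives
$$\kappa_{j,s}\sum_{I\in\mathcal I_{j,s}}\sqrt{\pi_i(I)}\le2^{-(j-s)/4}\,2^j\sqrt{\pi_i(B_j)}.$$
Summing over $s$ and applying (11) yields $-\min\Psi\lesssim\Lambda$.

We turn to $S_x$. If $x$ has position $n$ in expert $i$, then $\{m:x\in E_{i,m^2}\}=[h,2^J)$ with $h=\lceil\sqrt n\rceil$. Split this set into the maximal intervals of $\bigcup_{j,s}\mathcal I_{j,s}$ that it contains. Let $W_{i,I}$ be the set of items whose decomposition for expert $i$ uses $I$. Then
$$Y_\pi(x)=\sum_{(i,I):\,x\in W_{i,I}}\pi_i(I).$$
If $I=[a,a+2^s)\in\mathcal I_{j,s}$, maximality forces $a-2^s<h\le a$ for the items of $W_{i,I}$. Hence
$$|W_{i,I}|\le2^{j+s+2},\qquad\sum_{I\in\mathcal I_{j,s}}|W_{i,I}|\le4^{j+1}. \tag{12}$$

The Bregman divergence of $-\kappa\sqrt{\cdot}$ at the base point $z$ is $\kappa(\sqrt{z'}-\sqrt z)^2/(2\sqrt z)$. Also $z-z'\le2\sqrt z(\sqrt z-\sqrt{z'})$. Maximizing the resulting quadratic separately for each pair $(i,I)$ gives, with $\pi=\pi^{U_x}$,
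$$S_x\le\hat\ell_x^2\sum_{(i,I):\,x\in W_{i,I}}\frac{2\pi_i(I)^{3/2}}{\kappa_{j,s}}.$$
Put $\rho_{i,I}=\pi_i([a,2^{j+1}))$. For $x\in W_{i,I}$ we have $q_x\ge\rho_{i,I}\ge\pi_i(I)$. The conditional mean of $\hat\ell_x^2$ is at most $1/q_x$. So the conditional mean of $S_x$ is at most $\varphi(x,\pi^{U_x})$, where
$$\varphi(x,\pi)=\sum_{(i,I):\,x\in W_{i,I}}\frac{2\pi_i(I)}{\kappa_{j,s}\sqrt{\rho_{i,I}}}.$$

The inequality $(\rho-\rho')/\sqrt\rho\le2(\sqrt\rho-\sqrt{\rho'})$ telescopes to
$$\sum_{I\in\mathcal I_{j,s}}\frac{\pi_i(I)}{\sqrt{\rho_{i,I}}}\le2\sqrt{\pi_i(B_j)}.$$
With $M_{ijs}=\max_{I\in\mathcal I_{j,s}}|W_{i,I}\cap R_u|$, it follows that
$$\sum_{x\in R_u}\varphi(x,\pi)\le\sum_{i,j}Z_{ij}2^j\sqrt{\pi_i(B_j)},\qquad Z_{ij}=\sum_{s\le j}\frac{4M_{ijs}}{2^j\kappa_{j,s}}.$$

The $L^2$ norm of a maximum of nonnegative variables is at most the largest mean plus the square root of the sum of the variances. By (12),
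$$\|M_{ijs}\|_2\le w2^{j+s+2}+\sqrt w\,2^{j+1}\le6\sqrt w\,2^{j+s}.$$
Hence $\|Z_{ij}\|_2\le24\sqrt w\sum_{s\le j}2^{-(j-s)/4}\lesssim\sqrt w$. By (9) and (11),
$$\mathbb E\sum_xS_x\lesssim\Lambda\int_0^1w^{-1/2}\,dw\lesssim\Lambda.\qquad∎$$

## Appendix B. An Oracle That Does Not Pay for Repetitions

The oracle $F^*$ pays for every request, whereas our strategies never test an item twice. We show that the square-root rate does not rest on this difference. Delete repetitions within each expert. Call $n=(n_1,\dots,n_K)$ a *plan* if $S_n=\bigcup_iE_{i,n_i}$ has at most $t$ elements. There are at most $(t+1)^K$ plans. Let $f(n)=|A\cap S_n|$ and $F^\circ=\max_nf(n)\ge F^*(t)$.

**Theorem 3.** *Let $t\ge2$ and $\delta\in(0,1)$. There is a strategy which, for any experts and any $A$, satisfies with probability at least $1-\delta$*
$$F(t)\ge F^\circ-C\sqrt{KF^\circ}\,\log(Kt/\delta).$$

The strategy explores with the distribution given by the next lemma. Its proof adapts the minimax argument for stable lotteries of Cheng et al. (2020). The layer-by-layer counting that follows is in the spirit of the sparsification method of Brakensiek and Guruswami (2025).

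**Lemma 5.** *Every nonempty set $\mathcal N$ of plans carries a distribution $\pi$ such that the numbers $z_i^\pi(n)=\pi\{n':n'_i\ge n_i\}$ satisfy*
$$\sum_i\frac1{z^\pi_i(n)}\le2K\log(K+1)\qquad\text{for all }n\in\mathcal N.$$

**Proof.** The function $\Phi(\pi,\sigma)=\mathbb E_{n\sim\sigma}\sum_i(1/K+z_i^\pi(n))^{-1}$ is continuous, convex in $\pi$ and linear in $\sigma$. When $n\sim\pi$, the variable $z^\pi_i(n)$ stochastically dominates a uniform variable on $[0,1]$. Hence $\Phi(\pi,\pi)\le K\log(K+1)$. By the minimax theorem, some $\pi$ satisfies $\Phi(\pi,\sigma)\le K\log(K+1)$ for all $\sigma$.

Give this $\pi$ weight $\frac12$. For each $i$, add weight $\frac1{2K}$ on a plan of $\mathcal N$ that maximizes $n_i$. The resulting distribution has $z_i(n)\ge\frac12(1/K+z^\pi_i(n))$. ∎

**Proof of Theorem 3.** In this proof $L=\log(Kt/\delta)$, $H=KL^2$ and $\eta=C_1\sqrt{H/t}$, where $C_1$ and $C_2$ denote large absolute constants. We may assume $\eta\le\frac12$, since otherwise $F^\circ\lesssim H$ and the claim is trivial.

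*The strategy.* Let $M=\lceil\log_2t\rceil$. Put each item independently in batch $m\in\{1,\dots,M\}$ with probability $w_m=2^{m-M-1}$, and in no batch otherwise. Let $\mathcal N_1$ contain all plans. For $m=1,\dots,M$:

1. Take $\pi$ from Lemma 5 for $\mathcal N_m$, and put $y_m(x)=\pi\{n:x\in S_n\}$.
2. Test each item $x$ of batch $m$ independently with probability $(1-\eta)y_m(x)$.
3. Let $\hat f(n)$ be the sum of $\theta_x/(w_m(1-\eta)y_m(x))$ over the items of $S_n$ just tested, and let $\hat F=\max_{\mathcal N_m}\hat f$.
4. Keep in $\mathcal N_{m+1}$ the plans of $\mathcal N_m$ with $\hat f(n)\ge\hat F-C_2\big(\sqrt{H\hat F/w_m}+H/w_m\big)$.

The concentration bounds below hold together with probability at least $1-\delta$.

*The batches.* Let $a_m(n)$ be the number of interesting items of $S_n$ in batch $m$. Bernstein's inequality and a union bound over plans and batches give
$$|a_m(n)-w_mf(n)|\lesssim\sqrt{w_mF^\circ KL}+KL. \tag{13}$$
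Likewise, $S_n$ has at most $w_mt+C(\sqrt{w_mtKL}+KL)$ items in batch $m$. So the test probabilities sum to at most $(1-\eta)(t+C\sqrt{Ht})$. By Chernoff's bound in each batch, at most $t$ tests are made if $C_1$ is large enough.

*The estimates.* Condition on the batches and on the tests made before batch $m$. For $j\ge1$ let $D_j=\{x:2^{-j}<y_m(x)\le2^{1-j}\}$. For $n\in\mathcal N_m$, let $k_j$ be the number of experts with $z_i^\pi(n)\le2^{1-j}$. By Lemma 5,
$$\sum_j2^jk_j\le\sum_i\frac4{z_i^\pi(n)}\lesssim K\log K.$$
Every $x\in E_{i,n_i}$ has $y_m(x)\ge z_i^\pi(n)$. So $S_n\cap D_j$ is determined by only $k_j$ of the pairs $(i,n_i)$, and it is empty unless $j\lesssim\log K$.

There are at most $(K(t+1))^k$ ways to choose $k$ pairs. Let $a_{m,j}(n)$ count the interesting items of $S_n\cap D_j$ in batch $m$. By Bernstein's inequality and a union bound, the contribution of $D_j$ to $w_m\hat f(n)$ differs from $a_{m,j}(n)$ by at most
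$$C\Big(\sqrt{2^jk_jL\,a_{m,j}(n)}+2^jk_jL\Big).$$
Summing over $j$ with the Cauchy–Schwarz inequality gives $|w_m\hat f(n)-a_m(n)|\lesssim\sqrt{Ha_m(n)}+H$. Together with (13), this yields
$$|\hat f(n)-f(n)|\lesssim e_m:=\sqrt{HF^\circ/w_m}+H/w_m\qquad\text{for all }n\in\mathcal N_m.$$

*The regret.* Suppose that an optimal plan lies in $\mathcal N_m$. Then $\hat F+H/w_m$ and $F^\circ+H/w_m$ agree up to absolute factors, so the margin in step 4 is of order $C_2e_m$. For $C_2$ large enough the optimal plan survives, and every plan in $\mathcal N_{m+1}$ has $f(n)\ge F^\circ-Ce_m$. By induction this holds for all $m$.

The sum of $\theta_xy_m(x)$ over batch $m$ equals $\mathbb E_{n\sim\pi}a_m(n)$. It is at least $w_mF^\circ-C\sqrt{w_mHF^\circ}$. This is trivial when $w_mF^\circ\le H$, which includes $m=1$. Otherwise it follows from (13) and the bound on the plans of $\mathcal N_m$.

By Chernoff's bound, batch $m$ therefore yields at least $(1-\eta)w_mF^\circ-C\sqrt{w_mHF^\circ}$ interesting items. We conclude by summing over $m$, since $\sum_mw_m\ge1-1/t$, $\sum_m\sqrt{w_m}\lesssim1$ and $\eta F^\circ\lesssim\sqrt{HF^\circ}$. ∎

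## References

J. A. Aslam, V. Pavlu, and R. Savell. A unified model for metasearch, pooling, and system evaluation. In *CIKM*, 2003.

J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. In *COLT*, 2009.

J. Brakensiek and V. Guruswami. Redundancy is all you need. In *STOC*, 2025.

S. Bubeck, D. Ernst, and A. Garivier. Optimal discovery with probabilistic expert advice: finite time analysis and macroscopic optimality. *Journal of Machine Learning Research*, 14:601–623, 2013. arXiv:1207.5259.

N. Cesa-Bianchi, P. Gaillard, C. Gentile, and S. Gerchinovitz. Algorithmic chaining and the role of partial feedback in online nonparametric learning. In *COLT*, 2017.

Y. Cheng, Z. Jiang, K. Munagala, and K. Wang. Group fairness in committee selection. *ACM Transactions on Economics and Computation*, 8(4), 2020.

U. Feige. A threshold of ln n for approximating set cover. *Journal of the ACM*, 45(4):634–652, 1998.

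S. Gaucher. Finite continuum-armed bandits. In *NeurIPS*, 2020. arXiv:2010.12236.

P. Gopalan, A. T. Kalai, O. Reingold, V. Sharan, and U. Wieder. Omnipredictors. In *ITCS*, 2022.

D. P. Helmbold, N. Littlestone, and P. M. Long. Apple tasting. *Information and Computation*, 161(2):85–139, 2000.

P. Lagrée, O. Cappé, B. Cautis, and S. Maniu. Algorithms for online influencer marketing. *ACM Transactions on Knowledge Discovery from Data*, 13(1), 2019. arXiv:1702.05354.

D. E. Losada, J. Parapar, and A. Barreiro. Multi-armed bandits for adjudicating documents in pooling-based evaluation of information retrieval systems. *Information Processing and Management*, 53(5), 2017.

P. Okoroafor, R. Kleinberg, and M. P. Kim. Near-optimal algorithms for omniprediction. arXiv:2501.17205, 2025.

A. Raghunathan, G. Valiant, and J. Zou. Estimating the unseen from multiple populations. In *ICML*, 2017. arXiv:1707.03854.

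V. Vovk, A. Takemura, and G. Shafer. Defensive forecasting. In *AISTATS*, 2005.

*Further credit.* The test probability $\min(1,\gamma/d)$ in Algorithm 1 is a form of inverse gap weighting, due to N. Abe and P. M. Long, Associative reinforcement learning using linear probabilistic concepts, in *ICML*, 1999.
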